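# THE OPTIMAL ERROR OF IPA QUANTILE SENSITIVITY ESTIMATION FOR DEPENDENT SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infinitesimal perturbation analysis (IPA) estimator of a quantile sensitivity is the derivative of one order statistic. Its error depends on how the sample paths are constructed as functions of the parameter. For stationary ergodic sequences with smooth joint distributions, we prove a lower bound on this error for every construction with bounded second moments of the derivatives. The estimator is inconsistent at almost every level at which the law of the exceedance process has a nonzero parameter derivative. For Markov chains with positive densities, under regularity and tightness conditions, the bound is the exact infimum of the asymptotic error averaged locally over the level. In two examples, constructions that look ahead beat all non-anticipating ones by an unbounded factor as the level tends to one. The optimal mean square error stays bounded for the M/M/1 queue, and tends to zero at an explicit rate for the discrete Ornstein-Uhlenbeck process.

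*Keywords:* quantile; sensitivity analysis; lower bound; coupling; Ornstein distance

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60G10, 60K25

## 1. Introduction

A stochastic model specifies a law for each value of its parameter. A simulation program also couples these laws, and pathwise derivative estimators depend on the coupling. When such an estimator has a large error, one would like to know whether a different program could remove it.

For quantile sensitivities, Hong [7] introduced the infinitesimal perturbation analysis (IPA) estimator and used batching to make it consistent. Jiang and Fu [9] showed for i.i.d. output that batching is unnecessary when the derivative is a function of the output. This can always be arranged in principle, by generating the output by inversion. Alternatives include conditional Monte Carlo (Fu, Hong and Hu [4]) and kernel estimators (Liu and Hong [12]); see also Peng et al. [14]. Jiang and Fu [10] studied batched IPA for dependent sequences. In their queueing and Ornstein-Uhlenbeck (OU) experiments, the error grows as the level approaches one. These analyses take the construction as given. We ask how small the error for a dependent sequence can be made by choosing it.

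The closest work on that choice concerns other criteria. Glasserman and Yao [5] studied optimality of common random numbers. Jankowiak and Obermeyer [8] identified pathwise derivatives with solutions of a transport equation and minimized their kinetic energy. Optimal couplings of stationary sequences go back to Ornstein [13] and Gray, Neuhoff and Shields [6]; see also Rüschendorf and Sei [16]. Optimality of sequential inversion among causal couplings is treated by Rüschendorf [15] and Backhoff et al. [2]. We know of no earlier lower bound for the quantile estimator that holds across constructions.

**Our main result** is a variational formula for the optimal error, in terms of the binary process that records exceedances of the quantile. It is a lower bound for stationary ergodic sequences satisfying smoothness assumptions (Theorem 1). For a class of Markov chains with positive densities, it is exact for the error averaged locally over the level (Theorem 2). Thus dependence can force inconsistency even when the law of the process is completely known. For the two models of [10], in steady state, the optimal local mean square error behaves as follows when the level $\alpha$ tends to one. Here $\rho$ is the traffic intensity and $a$ the autoregression coefficient.

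| | non-anticipating constructions | all constructions |
|---|---|---|
| M/M/1 queue | of order $\log\frac1{1-\alpha}$ | asymptotically between $\frac{2\rho}{(1-\rho)^4}$ and $\frac{4\rho}{(1-\rho)^4}$ |
| OU process | $(1-a^2)^{-3}$ | $(1-\alpha)^{(1-a)/(1+a)+o(1)}$ |

Section 2 proves the lower bound and Section 3 its sharpness. Section 4 treats the examples, and Section 5 gives concluding remarks.

## 2. A lower bound for IPA quantile sensitivity estimation

### 2.1. Constructions and the exceedance process

For $\theta$ near $\theta_0$, let $P^\theta$ be the law of a stationary real sequence $X=\{X_t,t\in\mathbb Z\}$ with marginal c.d.f. $F(x;\theta)$ and quantiles $q_\beta(\theta)$. When $\theta$ is omitted it equals $\theta_0$, and $q'_\beta=dq_\beta/d\theta$. The shift is $(T^sx)_j=x_{j+s}$.

A *construction* is a family of sequences $X(\theta)\sim P^\theta$ on one probability space such that, for every $t$,
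$$\frac{X_t(\theta)-X_t(\theta_0)}{\theta-\theta_0}\to D_t\ \text{ in }L^1\text{ as }\theta\to\theta_0,\qquad\text{and}\qquad\sup_t\mathbb E[D_t^2]<\infty .$$
The usual IPA conditions, almost sure differentiability and an integrable Lipschitz constant, imply the convergence in $L^1$. A construction may use extra randomness and future inputs, and $\{(X_t,D_t)\}$ need not be stationary.

Let $\tau_n(\beta)$ be the index of the $\lceil\beta n\rceil$th smallest of $X_1,\dots,X_n$, with ties broken by index. The IPA estimator is $I_n(\beta)=D_{\tau_n(\beta)}$. For $p\in\{1,2\}$, define its *local risk* at level $\alpha$ by
$$R_p(\alpha)=\liminf_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \frac1{2\epsilon}\int_{\alpha-\epsilon}^{\alpha+\epsilon}\mathbb E|I_n(\beta)-q'_\beta|^p\,d\beta .$$

Fix an open interval $J$ of levels with $\bar J\subset(0,1)$, and put $\xi_j=\mathbf 1\{X_j>X_0\}$ for $j\ne0$. Throughout, $\Lambda$ denotes a finite nonempty subset of $\mathbb Z$. Our assumptions concern only the laws $P^\theta$.

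**A1.** $X$ is ergodic. For every $\Lambda$, $P^\theta\{\min_{t\in\Lambda}X_t>x\}$ is continuously differentiable in $(x,\theta)$ near $\{(q_\beta,\theta_0):\beta\in\bar J\}$. The marginal density $f$ is positive there.

**A2.** $\Pr\{X_t=X_0,\ F(X_0)\in J\}=0$ for $t\ne0$. The conditional law $P_\beta$ of $X$ given $X_0=q_\beta$ has a version under which the finite-dimensional distributions of $\xi$ are continuous in $\beta\in J$.

We write $\mathbb E_\beta$ for expectation under $P_\beta$. Define
$$\pi_\Lambda(\beta;\theta)=P^\theta\{X_t>q_\beta(\theta)\text{ for all }t\in\Lambda\},\qquad \Gamma_\Lambda=\sum_{t\in\Lambda}\ \prod_{i\in\Lambda\setminus\{t\}}\xi_{i-t}.$$
The numbers $\pi_\Lambda$ determine the law of the *exceedance process* $\mathbf 1\{X_t>q_\beta(\theta)\}$. Note that $\Gamma_{\{0\}}=1$ and $\Gamma_{\{0,j\}}=\xi_j+\xi_{-j}$. For a finitely supported real family $c=(c_\Lambda)$, let
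$$\Gamma_c=\sum_\Lambda c_\Lambda\Gamma_\Lambda,\qquad \ell_\beta(c)=\frac1{f(q_\beta)}\sum_\Lambda c_\Lambda\,\partial_\theta\pi_\Lambda(\beta;\theta_0).$$
Let $\|\Gamma_c\|_*$ be the maximum of $|\Gamma_c|$ over all binary patterns $\xi$. The bounds are
$$V_1(\beta)=\sup\{\ell_\beta(c):\|\Gamma_c\|_*\le1\},\qquad V_2(\beta)=\sup_c\{2\ell_\beta(c)-\mathbb E_\beta[\Gamma_c^2]\}.\tag{1}$$
Both take values in $[0,\infty]$ and are lower semicontinuous. Each vanishes at $\beta$ if and only if $\partial_\theta\pi_\Lambda(\beta;\theta_0)=0$ for every $\Lambda$, as happens for i.i.d. sequences.

For a function $H$ on $\{0,1\}^m$, let $\Delta_tH$ be its increment when coordinate $t$ changes from 0 to 1. If $H(\zeta)=H(0)+m\sum_\Lambda c_\Lambda\prod_{i\in\Lambda}\zeta_i$, then
$$\Gamma_c=\frac1m\sum_{t=1}^m(\Delta_tH)\big((\xi_{i-t})_{i\ne t}\big).\tag{2}$$

**Remark 1.** The quantity $f(q_\beta)V_1(\beta)$ is an infinitesimal form of Ornstein's distance $\bar d$. For two stationary binary laws, $\bar d$ is the limit of $1/m$ times the Hamming transport distance between their $m$-dimensional marginals. Kantorovich duality gives
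$$\bar d=\sup\Big\{\sum_\Lambda c_\Lambda(\pi_\Lambda-\tilde\pi_\Lambda):\|\Gamma_c\|_*\le1\Big\}.$$
Indeed, (2) turns a 1-Lipschitz $H$ into an admissible $c$. Conversely, for admissible $c$, the sum of all translates of the terms $c_\Lambda\prod_{i\in\Lambda}\zeta_i$ that fit in $\{1,\dots,m\}$ is 1-Lipschitz. Formula (1) replaces the differences by derivatives.

### 2.2. Lower bound for stationary processes

The idea is that every construction must reproduce the derivative of each joint exceedance probability.

**Lemma 1.** *Assume A1 and A2. Let $U_t=F(X_t)$, and let $\chi$ be continuous with compact support in $J$. For every uniformly integrable family $\{Q_t\}$,*
$$\int\chi(\beta)\,\mathbb E[Q_{\tau_n(\beta)}]\,d\beta-\frac1n\sum_{t=1}^n\mathbb E[\chi(U_t)Q_t]\to0.\tag{3}$$
*For every construction and every $c$,*
$$\frac1n\sum_{t=1}^n\mathbb E\big[\chi(U_t)(D_t-q'_{U_t})\Gamma_c(T^tX)\big]\to\int\chi(\beta)\ell_\beta(c)\,d\beta.\tag{4}$$

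*Proof.* We have $\int\chi(\beta)Q_{\tau_n(\beta)}d\beta=n^{-1}\sum_t\chi_{n,t}Q_t$, where $\chi_{n,t}$ is the average of $\chi$ over $\{\beta:\tau_n(\beta)=t\}$. The Glivenko-Cantelli theorem for ergodic sequences gives $\max_{t\le n}|\chi_{n,t}-\chi(U_t)|\to0$ a.s. This maximum is bounded, so (3) follows.

For (4), let $g(x,\theta)=\int_0^{F(x;\theta)}\chi(\beta)f(q_\beta)^{-1}d\beta$. For $\theta$ near $\theta_0$ this function has bounded continuous derivatives. At $\theta_0$ they are $\partial_xg=\chi(F(x))$ and $\partial_\theta g=-\chi(F(x))q'_{F(x)}$. By stationarity, for every $s$,
$$\mathbb E\,g\Big(\min_{t\in\Lambda+s}X_t(\theta),\theta\Big)=\int\frac{\chi(\beta)}{f(q_\beta)}\,\pi_\Lambda(\beta;\theta)\,d\beta .$$
The map $(x,\theta)\mapsto g(\min_tx_t,\theta)$ is Lipschitz. By A2, it is a.s. differentiable at $(X,\theta_0)$. We may therefore differentiate under the expectation, obtaining
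$$\sum_{t\in\Lambda+s}\mathbb E\Big[\chi(U_t)(D_t-q'_{U_t})\prod_{i\in(\Lambda+s)\setminus\{t\}}\mathbf 1\{X_i>X_t\}\Big]=\int\frac{\chi(\beta)}{f(q_\beta)}\,\partial_\theta\pi_\Lambda(\beta;\theta_0)\,d\beta .$$
Average over $s=1,\dots,n$ and collect the terms with the same $t$. The boundary terms contribute $O(1/n)$, which proves (4) for $\Gamma_\Lambda$. The general case follows by linearity. □

**Theorem 1.** *Assume A1 and A2, and let $p\in\{1,2\}$. Every construction has the following properties.*

*(i) For every Borel set $B\subset J$,*
$$\liminf_{n\to\infty}\int_B\mathbb E|I_n(\beta)-q'_\beta|^p\,d\beta\ge\int_BV_p(\beta)\,d\beta .$$
*In particular, $R_p(\alpha)\ge V_p(\alpha)$ for every $\alpha\in J$.*

*(ii) For almost every $\beta\in J$, $\ \limsup_n\mathbb E|I_n(\beta)-q'_\beta|^p\ge V_p(\beta)$.*

*(iii) For almost every $\beta\in J$ at which some $\partial_\theta\pi_\Lambda(\beta;\theta_0)$ is nonzero, $I_n(\beta)$ does not converge in probability to $q'_\beta$.*

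*Proof.* Fix $c$ and put
$$a_n(\beta)=\mathbb E\big[(I_n(\beta)-q'_\beta)\Gamma_c(T^{\tau_n(\beta)}X)\big],\qquad b_n(\beta)=\mathbb E\big[\Gamma_c(T^{\tau_n(\beta)}X)^2\big].$$
Since $\int_0^1\mathbb E[I_n(\beta)^2]d\beta=n^{-1}\sum_t\mathbb E[D_t^2]$, both sequences are bounded in $L^2(J)$. By Lemma 1, they converge weakly to $\ell_\beta(c)$ and $\mathbb E_\beta[\Gamma_c^2]$, respectively. Moreover,
$$\mathbb E(I_n-q'_\beta)^2\ge2a_n-b_n,\qquad \mathbb E|I_n-q'_\beta|\ge a_n\ \text{ if }\|\Gamma_c\|_*\le1.\tag{5}$$

The suprema in (1) may be restricted to rational $c$. Enumerate these, starting with $c=0$, and partition $B$ according to which of the first $k$ gives the largest value in (1). Integrate (5) over each part, and let $n\to\infty$ and then $k\to\infty$. This proves the first claim of (i). The second follows by lower semicontinuity.

If $u_n\to u$ weakly in $L^2(J)$, then $\limsup u_n\ge u$ a.e., as one sees by integrating over $\{\sup_{n\ge k}u_n<u-\delta\}$. Together with (5), this proves (ii).

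Finally, let $B$ be the set of levels in $J$ at which $I_n$ is consistent. On the product of $B$ and the sample space, $I_n-q'_\beta$ tends to zero in measure and is bounded in $L^2$. It therefore tends to zero in $L^1$, and (i) gives $V_1=0$ a.e. on $B$. □

**Remark 2.** The average of $k$ independent copies of $I_n(\beta)$ has mean square error at least $k^{-1}\mathbb E(I_n(\beta)-q'_\beta)^2$. Theorem 1 therefore also bounds the error of the estimator built from independent batches.

## 3. Sharpness for Markov processes

Fix $\alpha\in J$ and write $q=q_\alpha$, $q'=q'_\alpha$. We start from one construction and improve it by rearranging the sample paths without changing their law.

**A3.** Under $P^{\theta_0}$, $X$ is a Markov chain. The densities $f$ of $X_0$ and $r$ of $(X_0,X_1)$ are positive and locally Lipschitz on $\mathbb R$ and $\mathbb R^2$.

We take for $P_\beta$ the law of independent forward and backward chains started at $q_\beta$. By Scheffé's lemma, the law of $(X_j)_{j\ne0}$ is then continuous in $\beta$ in total variation. In particular, A3 implies A2.

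**A4.** There is a construction of the form $X(\theta)=\Psi_\theta(X)$, with $D_t=D^\circ(T^tX)$. For $P_\alpha$-almost every $(x_j)_{j\ne0}$, $D^\circ$ is continuous in $x_0$ at $q$. Also, $\mathbb E_\beta|D^\circ|^3$ is bounded for $\beta$ near $\alpha$.

The last assumption is needed only for $p=2$.

**A5.** There are a compact set $K$ and $c_0>0$ such that, for all $j\ge1$,
$$P_\alpha\{X_j\in K\mid\xi_1,\dots,\xi_j\}\ge c_0,\qquad P_\alpha\{X_{-j}\in K\mid\xi_{-1},\dots,\xi_{-j}\}\ge c_0 .$$

Call a function *local* if it depends on finitely many coordinates. By A3 and A4, $\mathbb E_\beta[(D^\circ-q'_\beta)\Gamma_c]$ is continuous at $\beta=\alpha$. So is $\mathbb E_\beta|D^\circ+w-q'|^p$, for bounded continuous local $w$. By (4), the first function equals $\ell_\beta(c)$ a.e. Hence
$$\mathbb E_\alpha[(D^\circ-q')\Gamma_c]=\ell_\alpha(c).\tag{6}$$
Let $\Pi$ be the orthogonal projection in $L^2(P_\alpha)$ onto the closure of $\{\Gamma_c\}$. Equations (1) and (6) give
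$$V_2(\alpha)=\|\Pi(D^\circ-q')\|_2^2.\tag{7}$$

### 3.1. Measure-preserving perturbations

For $m\ge2$, write a sequence as $(x,y)$, where $x=(x_1,\dots,x_m)$ and $y$ contains the other coordinates. Let $r_m$ be the density of $(X_1,\dots,X_m)$, and put $\kappa(u,v)=r(u,v)/(f(u)f(v))$. Let $\nu$ be the product of the laws of $(X_j)_{j\le0}$ and $(X_j)_{j>m}$. The law of $X$ is
$$\varrho(x,y)\,dx\,\nu(dy),\qquad\varrho(x,y)=\kappa(y_0,x_1)\,r_m(x)\,\kappa(x_m,y_{m+1}).$$

Let $h\in C_c^\infty(\mathbb R^m;\mathbb R^m)$ have zero divergence. Let $g$ be a smooth compactly supported function of finitely many coordinates of $y$, including $y_0$ and $y_{m+1}$. Define
$$v(x,y)=\frac{g(y)h(x)}{\varrho(x,y)},\qquad w=\sum_{t=1}^mv_t\circ T^{-t}.\tag{8}$$
Let $\mathcal N$ be the linear span of all such $w$, over all $m$, $h$ and $g$.

**Lemma 2.** *Assume A1, A3 and A4. For each $w\in\mathcal N$ there is a construction with $D_t=(D^\circ+w)(T^tX)$. Its local risk is $R_p(\alpha)=\mathbb E_\alpha|D^\circ+w-q'|^p$.*

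*Proof.* The field $v$ is bounded, Lipschitz and local, and $\operatorname{div}_x(\varrho v)=0$. By Liouville's theorem, the flow $\dot x=v(x,y)$ with $y$ fixed preserves the law of $X$.

Choose $k$ so that all coordinates used by this flow lie among $k$ consecutive integers. Its translates by the members of one residue class modulo $k$ use disjoint coordinates. Running them simultaneously for time $\epsilon$ preserves every finite-dimensional distribution. Compose the maps for the $k$ classes. If $w$ is a sum of several functions (8), compose the resulting maps as well. We obtain a law-preserving map $\Xi_\epsilon$ with
$$(\Xi_\epsilon x)_t=x_t+\epsilon w(T^tx)+O(\epsilon^2),$$
uniformly in $t$ and in the sequence $x$.

Set $\tilde X(\theta_0+\epsilon)=\Psi_{\theta_0+\epsilon}(\Xi_\epsilon X)$, which has law $P^{\theta_0+\epsilon}$. Because $\Xi_\epsilon X$ has the law of $X$,
$$\mathbb E\big|\tilde X_t(\theta_0+\epsilon)-(\Xi_\epsilon X)_t-\epsilon D^\circ(T^t\Xi_\epsilon X)\big|=o(\epsilon).$$
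Approximating $D^\circ$ in $L^1$ by bounded continuous local functions shows that $D^\circ(T^t\Xi_\epsilon X)\to D^\circ(T^tX)$ in $L^1$. Thus $\tilde X$ has the stated derivative.

For the risk, apply (3) with $Q_t=|D_t-q'|^p$, approximating the indicator of the interval of levels from above and below. Then let the interval shrink, using the continuity of $\mathbb E_\beta|D^\circ+w-q'|^p$ and $q'_\beta$ at $\alpha$. □

### 3.2. The optimal local risk

The next lemma identifies the part of the error that these perturbations cannot remove. The duality between divergence-free fields and gradients is standard in optimal transport (Ambrosio et al. [1, Chapter 8]). Averaging finite-volume potentials is borrowed from Varadhan's treatment of closed forms (see Kipnis and Landim [11, Appendix 3]).

**Lemma 3.** *Assume A3. Let $\psi\in L^2(P_\alpha)$ satisfy $\mathbb E_\alpha[\psi w]=0$ for all $w\in\mathcal N$. If $|\psi|\le1$, or if A5 holds, there are $c^{(m)}$ with $\Gamma_{c^{(m)}}\to\psi$ weakly in $L^2(P_\alpha)$. In the first case they can be chosen with $\|\Gamma_{c^{(m)}}\|_*\le1$.*

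*Proof.* Fix $m$. For $1\le t\le m$, let $\psi_t=\psi\circ T^t$, and let $\sigma_t$ be Lebesgue measure on the hyperplane $\{x_t=q\}$ of $\mathbb R^m$. Let $\mathbb E^{(t)}$ denote expectation given $X_t=q$, that is, integration against $f(q)^{-1}\varrho(x,y)\sigma_t(dx)\nu(dy)$. For $w$ in (8), the hypothesis reads
$$\int g(y)\Big(\sum_{t=1}^m\int\psi_t(x,y)h_t(x)\,\sigma_t(dx)\Big)\nu(dy)=0 .$$
Since $g$ is arbitrary, the bracket vanishes for $\nu$-almost every $y$. Take $h=e_t\partial_s\omega-e_s\partial_t\omega$, with $\omega$ in a countable dense family of test functions. For almost every $y$, the locally finite signed measures $\mu_t=\psi_t(\cdot,y)\sigma_t$ then satisfy
$$\partial_s\mu_t=\partial_t\mu_s\qquad(s\ne t)\tag{9}$$
as distributions.

The right side vanishes off $\{x_s=q\}$. Hence $\psi_t(\cdot,y)$ is a.e. constant on each of the $2^{m-1}$ orthants into which the other hyperplanes divide $\{x_t=q\}$. We may write it as $\psi_t(\zeta,y)$, where $\zeta_s=\mathbf 1\{x_s>q\}$, and it does not depend on $\zeta_t$. Now $\partial_s\mu_t$ is $\Delta_s\psi_t$ times Lebesgue measure on $\{x_s=x_t=q\}$. So (9) says that $\Delta_s\psi_t=\Delta_t\psi_s$.

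Fix a compact interval $K$ with $q$ in its interior. When A5 is assumed, take it large enough for A5 to hold. Let $\nu_K$ be $\nu$ conditioned on $y_0,y_{m+1}\in K$, and set
$$\bar\psi_t(\zeta)=\int\psi_t(\zeta,y)\,\nu_K(dy).$$
Again $\Delta_s\bar\psi_t=\Delta_t\bar\psi_s$. Consequently, the sum of the $\bar\psi_t$ along an increasing path from $0$ to $\zeta$ in $\{0,1\}^m$ does not depend on the path. This sum defines $H(\zeta)$ with $\Delta_tH=\bar\psi_t$. By (2), there is $c^{(m)}$ such that, under $P_\alpha$,
$$\Gamma_{c^{(m)}}=\frac1m\sum_{t=1}^m\bar\psi_t\circ T^{-t}.\tag{10}$$
If $|\psi|\le1$, then $|\bar\psi_t|\le1$ for every pattern, so $\|\Gamma_{c^{(m)}}\|_*\le1$.

It remains to prove convergence. For a compact interval $L$, let $E_L=\{x_1,x_m\in L\}$. The function $\kappa$ is bounded below on $K\times L$ and on $L\times K$. Jensen's inequality therefore gives, for every bounded function $u$ of $x$ alone,
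$$\mathbb E^{(t)}[(\bar\psi_t-u)^2;E_L]\le C_L\,\mathbb E^{(t)}[(\psi_t-u)^2],\tag{11}$$
where $C_L$ does not depend on $m$, $t$ or $u$. Under A5, the conditional probability of $E_K$ given $X_t=q$ and $\zeta$ is at least $c_0^2$, by the Markov property. Taking $u=0$ yields
$$\mathbb E^{(t)}[\bar\psi_t^2]\le c_0^{-2}C_K\,\mathbb E_\alpha[\psi^2].$$
Thus, in both cases, these second moments are bounded uniformly in $m$ and $t$.

For $j\ge1$ we have $P_\alpha\{X_j\notin L\}=\mathbb E[\kappa(q,X_1);X_j\notin L]$, and similarly for $j\le-1$. Given $\delta>0$, we can therefore choose $L\ni q$ so that all these probabilities are at most $\delta$. Next choose a bounded function $u$ of $(X_j)_{|j|\le k}$, for some $k$, with $\mathbb E_\alpha(\psi-u)^2\le\delta/(1+C_L)$.

For $k<t\le m-k$, apply (11) to $u\circ T^t$, and use the Cauchy-Schwarz inequality on the complement of $E_L$. This gives $\mathbb E^{(t)}|\bar\psi_t-\psi_t|\le C\sqrt\delta$, with $C$ independent of $m$, $t$ and $\delta$. By (10),
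$$\mathbb E_\alpha|\Gamma_{c^{(m)}}-\psi|\le C\sqrt\delta+O(k/m).$$
So $\Gamma_{c^{(m)}}\to\psi$ in $L^1$. The sequence is bounded in $L^2$, and weak convergence follows. □

**Theorem 2.** *Assume A1, A3 and A4. Then the infimum of $R_1(\alpha)$ over all constructions is $V_1(\alpha)$. If A5 also holds, the infimum of $R_2(\alpha)$ is $V_2(\alpha)$.*

*Proof.* By Theorem 1 and Lemma 2, it suffices to show that $\inf_{w\in\mathcal N}\|D^\circ-q'+w\|_p^p\le V_p(\alpha)$, with norms taken under $P_\alpha$. The Hahn-Banach theorem gives
$$\inf_{w\in\mathcal N}\|D^\circ-q'+w\|_p=\mathbb E_\alpha[(D^\circ-q')\psi]$$
for some $\psi$ that annihilates $\mathcal N$ and has dual norm at most one.

For $p=1$, Lemma 3 and (6) show that the right side is $\lim_m\ell_\alpha(c^{(m)})\le V_1(\alpha)$. For $p=2$, Lemma 3 gives $\Pi\psi=\psi$, since a closed subspace is weakly closed. The right side is then at most $V_2(\alpha)^{1/2}$, by (7). □

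The following bounds make (7) usable in examples.

**Corollary 1.** *Assume A1, A3 and A4. Suppose that every $P^\theta$ is reversible and that $D^\circ$ depends only on $(x_j)_{j\le0}$. With $M_k=\xi_{-1}+\dots+\xi_{-k}$, for every $k\ge1$,*
$$\frac{\operatorname{Cov}_\alpha(D^\circ,M_k)^2}{2\operatorname{Var}_\alpha(M_k)}\le V_2(\alpha)\le\frac12\operatorname{Var}_\alpha\big(\mathbb E_\alpha[D^\circ\mid\xi_j,\,j<0]\big).\tag{12}$$

*Proof.* Under $P_\alpha$, the past and the future are independent copies of one chain, and $\mathbb E_\alpha D^\circ=q'$ by (6). For the lower bound, project onto the centred version of $\sum_{j=1}^k\Gamma_{\{0,j\}}$.

For the upper bound, let $D^*$ be $D^\circ$ composed with time reversal. Reversal takes $\Gamma_\Lambda$ to $\Gamma_{-\Lambda}$, and $\pi_\Lambda=\pi_{-\Lambda}$. So $D^*$ also satisfies (6), and we may replace $D^\circ$ by $(D^\circ+D^*)/2$ in (7). The range of $\Pi$ consists of functions of $\xi$, so we may also condition on $\xi$. The two resulting conditional expectations are independent and have equal variances. □

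## 4. Examples

We consider stationary versions of the two models in [10].

The waiting times of the M/M/1 queue satisfy $W_t=(W_{t-1}+\eta_t)^+$, with $\eta_t$ distributed as $\theta S_t-A_t$. Here $S_t$ and $A_t$ are independent exponential variables with rates 1 and $\rho\in(0,1)$. The parameter is the mean service time, and the time unit is chosen so that $\theta_0=1$.

After centring and scaling, the discrete OU process is $X_t=\theta X_{t-1}+\eta_t$ with standard normal $\eta_t$. The parameter is the autoregression coefficient, and $\theta_0=a\in(0,1)$.

In both models, the *reference construction* generates each $\eta_t$ by inversion from one uniform variable. Its derivatives satisfy, respectively,
$$D_t=\big(D_{t-1}+b(W_t-W_{t-1})\big)\mathbf 1\{W_t>0\},\qquad D_t=aD_{t-1}+X_{t-1},\tag{13}$$
where
$$b(u)=u^++\frac1{1+\rho}=\mathbb E[S_1\mid S_1-A_1=u].$$
Differentiability in $L^1$ is immediate for the OU process. For the queue, the Lipschitz constant of $W_t(\cdot)$ near $\theta_0$ is at most a constant times the sum of $1+|\eta_j|$ over the current busy period of a slightly slower stable queue. This sum has all moments.

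Call a construction *non-anticipating* if there is one filtration $\{\mathcal F_t\}$ with respect to which every $X(\theta)$ is an adapted Markov chain with its own transition kernel. This covers the usual recursions driven by fresh i.i.d. inputs. The next lemma is an infinitesimal counterpart of the optimality results in [2] and [15].

**Lemma 4.** *In both models, the reference construction minimizes $\mathbb E(I_n(\beta)-q'_\beta)^2$ among non-anticipating constructions, for every $n$ and every level at which $q'_\beta$ exists.*

*Proof.* Write $X$ for either process. For a non-anticipating construction, let $e_t$ be the difference between the two sides of (13). Take $g$ whose derivative is continuous with compact support, contained in $(0,\infty)$ for the queue. The transition kernel expresses $\mathbb E[g(X_t(\theta))\mid\mathcal F_{t-1}]$ as a function of $(X_{t-1}(\theta),\theta)$. Differentiating this identity in $L^1$ gives
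$$\mathbb E[g'(X_t)e_t\mid\mathcal F_{t-1}]=0.$$
For the queue, nonnegativity also forces $D_t=0$ on $\{W_t=0\}$. Thus $\mathbb E[e_t\mid\mathcal F_{t-1},X_t]=0$, and the Markov property gives $\mathbb E[e_t\mid X]=0$.

It follows that $\mathbb E[D_t\mid X]$ solves (13), which has only one solution bounded in $L^2$. Since $\tau_n(\beta)$ is a function of $X$, Jensen's inequality completes the proof. □

We write $V^{\rm na}(\alpha)$ for the minimum of $R_2(\alpha)$ over non-anticipating constructions.

### 4.1. M/M/1 Queue

Let $\alpha\in(1-\rho,1)$, so that $q=(1-\rho)^{-1}\log(\rho/(1-\alpha))>0$.

**Theorem 3.** *For the stationary M/M/1 waiting times and $\alpha\in(1-\rho,1)$, the infimum of $R_2(\alpha)$ over all constructions is $V_2(\alpha)$. Moreover,*
$$V^{\rm na}(\alpha)=\frac{1+\rho q}{1-\rho}\Big[\frac2{(1-\rho)^2}-\frac1{(1+\rho)^2}\Big]-\frac1{(1-\rho)^2},\tag{14}$$
$$\frac{2\rho}{(1-\rho^2)^2}\le V_2(\alpha)\le\frac12V^{\rm na}(\alpha).\tag{15}$$
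*In particular, every construction is inconsistent at almost every level above $1-\rho$. As $\alpha\uparrow1$ with $\rho$ fixed, $V^{\rm na}(\alpha)\to\infty$, whereas*
$$\frac{2\rho(1+\rho)^2}{1+\rho+\rho^2}\le\liminf_{\alpha\uparrow1}(1-\rho)^4V_2(\alpha)\le\limsup_{\alpha\uparrow1}(1-\rho)^4V_2(\alpha)\le\rho(3+\rho).\tag{16}$$

The two ends of (16) differ by a factor of at most $3/2$.

*Proof.* Let $Z_j=\eta_1+\dots+\eta_j$. We use the standard facts that $\Pr\{\sup_jZ_j>x\}=\rho e^{-(1-\rho)x}$ for $x\ge0$, and that $N_0=\min\{j\ge1:Z_j\le0\}$, the number served in a busy period, satisfies
$$\mathbb E[s^{N_0}]=\frac{1+\rho-\sqrt{(1+\rho)^2-4\rho s}}{2\rho}.\tag{17}$$

*Step 1: the assumptions.* Work with $Y_t=Y_{t-1}^++\eta_t$, so that $W_t=Y_t^+$. The two sequences have the same $V_p(\alpha)$. Each construction of $Y$ in Lemma 2 gives one of $W$ with the same local risk. For $Y$,
$$f(y)=\rho(1-\rho)e^{\rho y-y^+},\qquad r(x,y)\propto e^{\rho(x+y)-(1+\rho)\max(x,y,0)}.$$
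These formulas, rescaled for other $\theta$, give A1, A3 and reversibility.

Under $P_\alpha$, the past is therefore a copy of the chain started at $q$. From now on, $\eta_j=S_j-A_j$ denotes the inputs of that copy. Let $N=\min\{j:q+Z_j\le0\}$. Up to time $N$, the total downward movement of $Y^+$ exceeds its upward movement by $q$. So (13) gives
$$D^\circ=q+G,\qquad G=\sum_{j=1}^Nb(\eta_j).$$
The moments of $N$ and $G$ are finite and bounded by polynomials in $q$. Also, $D^\circ$ depends on $y_0$ only through $b(y_0-y_{-1}^+)$. Hence A4 holds.

Overshoots and undershoots of $q$ are exponential. The successive sojourns above and below $q$ are therefore independent, and sojourns of the same type are identically distributed. If $\xi_j=1$, then $P_\alpha\{\xi_{j+1}=0\mid\xi_1,\dots,\xi_j\}$ is a hazard rate of $N_0$. By (17), successive probabilities of $N_0$ have ratio at most $4\rho/(1+\rho)^2$, so this hazard rate is at least $(1-\rho)^2/(1+\rho)^2$. It is also at most $\mathbb E_\alpha[e^{-\rho(Y_j-q)}\mid\xi_1,\dots,\xi_j]$. Thus $Y_j$ lies in a fixed compact set with conditional probability bounded below. If $\xi_j=0$, the conditional probability of $Y_j<-1$ is at most $e^{-\rho}$. This proves A5, and Theorem 2 applies.

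*Step 2: formulas (14) and (15).* Put $\gamma=\rho/(1-\rho)$. The variable $b(\eta_1)+\gamma\eta_1$ has mean zero. Since $S_1-b(\eta_1)$ is independent of $\eta_1$ and has variance $(1+\rho)^{-2}$,
$$\operatorname{Var}\big(b(\eta_1)+\gamma\eta_1\big)=2(1-\rho)^{-2}-(1+\rho)^{-2}.$$
The undershoot $-(q+Z_N)$ is exponential with rate $\rho$ and independent of $G$. Wald's identities give
$$\mathbb EG=\mathbb EN=\frac{1+\rho q}{1-\rho},\qquad\operatorname{Var}G+\frac{\gamma^2}{\rho^2}=\mathbb EN\cdot\operatorname{Var}\big(b(\eta_1)+\gamma\eta_1\big).\tag{18}$$
By Lemmas 2 and 4, $V^{\rm na}(\alpha)=\operatorname{Var}G$, which proves (14).

Next, $\Pr\{\eta_1>0\}=\rho/(1+\rho)$, and (18) gives $\mathbb E[G\mid\eta_1>0]-\mathbb EG=2/(1-\rho^2)$. Now (12) with $k=1$ yields (15).

*Step 3: the lower bound in (16).* Let $M=\sum_{j\ge1}\mathbf 1\{Z_j>0\}$. The Sparre Andersen identities (Feller [3, XII.7-8]) give
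$$\mathbb E[s^M]=\exp\Big\{\sum_{j\ge1}\frac{s^j-1}j\Pr\{Z_j>0\}\Big\}=\frac{1-\mathbb E[s^{N_0}]}{(1-s)\mathbb EN_0}.$$
Hence, by (17),
$$\mathbb EM=\frac\rho{(1-\rho)^2},\qquad\operatorname{Var}M=\sum_jj\Pr\{Z_j>0\}=\frac{\rho(1+\rho+\rho^2)}{(1-\rho)^4}.$$

On $\{N>j\}$, (18) gives $\mathbb E[G\mid\eta_1,\dots,\eta_j]-\mathbb EG=\sum_{i\le j}b(\eta_i)+\gamma Z_j$. For fixed $j$, $\Pr\{N\le j\}$ is exponentially small in $q$. Thus, as $q\to\infty$,
$$\operatorname{Cov}_\alpha(D^\circ,\xi_{-j})\to\mathbb E\Big[\sum_{i\le j}(S_i-1);Z_j>0\Big]+j\Pr\{Z_j>0\}+\gamma\,\mathbb EZ_j^+ .$$
Since $S_i-1$ is the score of a service time, the first term is $\rho\,\partial_\rho\Pr\{Z_j>0\}$. The exponential overshoot gives $\sum_j\Pr\{Z_j>x\}=e^{-(1-\rho)x}\mathbb EM$ for $x\ge0$. All the series converge geometrically, locally uniformly in $\rho$. The limits therefore sum over $j$ to
$$\frac{\rho(1+\rho)}{(1-\rho)^3}+\operatorname{Var}M+\frac{\rho^2}{(1-\rho)^4}=\frac{2\rho(1+\rho)}{(1-\rho)^4}.$$
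Letting $q\to\infty$ and then $k\to\infty$ in (12) proves the lower bound.

*Step 4: the upper bound in (16).* Let $L_q=\max\{0\le j<N:Z_j\ge0\}$. Write $G=G_1+G_2$, where $G_1=\sum_{j\le L_q}b(\eta_j)$. We first show that
$$\operatorname{Var}\big(\mathbb E[G_2\mid\xi_j,\,j<0]\big)\to0.\tag{19}$$

The variable $G_2$ is a function of the first sojourn below $q$ that reaches $(-\infty,0]$. Let $\lambda$ be the length of that sojourn. Condition on all sojourn lengths and on which sojourns reach $(-\infty,0]$. Their independence shows that the variance in (19) is at most $\operatorname{Var}(\mathbb E[G_2\mid\lambda])$. We have $\lambda=\lambda_1+\lambda_2$, where $0\le\lambda_1\le N$ and $\lambda_2$ is the subsequent passage time from 0 to above $q$. The latter is independent of $(G_2,\lambda_1,N)$.

Let $n_q$ be the number of excursions from 0 begun during this passage. It is geometric with success probability $O(e^{-(1-\rho)q})$. Given these excursions, $\lambda_2$ is a constant plus $n_q$ i.i.d. geometric holding times at 0. This conditional law is unimodal with largest atom $O(n_q^{-1/2})$. So the total variation distance between $\lambda_2$ and $\lambda_2+1$ is
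$$\delta_q=O(\mathbb E[n_q^{-1/2}])=O(e^{-(1-\rho)q/2}).$$
For any function $g$ with $|g|\le1$, independence gives
$$\big|\mathbb E[(G_2-\mathbb EG_2)g(\lambda)]\big|=\big|\mathbb E[(G_2-\mathbb EG_2)(g(\lambda_1+\lambda_2)-g(\lambda_2))]\big|\le2\delta_q\,\mathbb E\big[|G_2-\mathbb EG_2|N\big].$$
Thus $\mathbb E[G_2\mid\lambda]-\mathbb EG_2$ is exponentially small in $L^1$. Its third absolute moment grows at most polynomially in $q$, so the Cauchy-Schwarz inequality proves (19).

As $q\to\infty$, $L_q$ increases to $L=\max\{j\ge0:Z_j\ge0\}$. Hence $G_1$ increases to $\mathbb E[\Sigma\mid\eta_1,\eta_2,\dots]$, where $\Sigma=\sum_{j\le L}S_j$. From $x\ge0$, the walk steps below zero and never returns with probability $(1-\rho)e^{-\rho x}$. Therefore $\Pr\{L=0\}=1-\rho$ and, for $n\ge1$,
$$\Pr\{L=n,\ \Sigma\in dt\}=(1-\rho)\,\frac{t^{n-1}e^{-t}}{(n-1)!}\,\frac{(\rho t)^ne^{-\rho t}}{n!}\,dt .$$
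Summation gives
$$\mathbb E[e^{-s\Sigma}]=\frac{1-\rho}2\Big[1+\Big(1-\frac{4\rho}{(1+\rho+s)^2}\Big)^{-1/2}\Big],\qquad\operatorname{Var}\Sigma=\frac{2\rho(3+\rho)}{(1-\rho)^4}.$$
By (12) and (19), $\limsup_{\alpha\uparrow1}V_2(\alpha)\le\frac12\operatorname{Var}\Sigma$. □

**Remark 3.** The growth of (14) comes from the climb of the waiting time from 0 to $q$. By (19), the exceedance process carries asymptotically no information about the mean contribution of this climb. That is why an anticipating construction can cancel it.

### 4.2. Ornstein-Uhlenbeck Process

Let $\varphi$ and $\Phi$ be the standard normal density and c.d.f. Put $z=\Phi^{-1}(\alpha)$ and $u=z\sqrt{(1-a)/(1+a)}$.

**Theorem 4.** *For the stationary discrete OU process with $a\in(0,1)$, and every $\alpha\in(0,1)$, the infimum of $R_2(\alpha)$ over all constructions is $V_2(\alpha)$. Moreover,*
$$V^{\rm na}(\alpha)=\frac1{(1-a^2)^3},\qquad\frac{\varphi(u)^2}{2(1-a^2)^2\,\Phi(u)(1-\Phi(u))}\le V_2(\alpha)\le\frac12V^{\rm na}(\alpha).\tag{20}$$
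*In particular, every construction is inconsistent at almost every level. As $\alpha\uparrow1$ with $a$ fixed,*
$$V_2(\alpha)\sim\frac{u\,\varphi(u)}{2(1-a^2)^2}=(1-\alpha)^{(1-a)/(1+a)+o(1)}.\tag{21}$$

*Proof.* The process is Gaussian and reversible. Assumptions A1, A3 and A4 hold with $D^\circ=\sum_{j\ge1}a^{j-1}X_{-j}$.

For A5, condition on $X_0=q$ and $\xi_1,\dots,\xi_j$. Given also the other coordinates up to time $j$, each $X_i$ is normal with variance at most one, truncated to one side of $q$. Its location $m_i$ is $a(X_{i-1}+X_{i+1})/(1+a^2)$ for $1\le i<j$, and $aX_{j-1}$ for $i=j$. Its mean absolute value is at most $|m_i|+2|q|+1$. Hence $\bar m=\max_{0\le i\le j}\mathbb E_\alpha[|X_i|\mid\xi_1,\dots,\xi_j]$ satisfies
$$\bar m\le\frac{2a}{1+a^2}\,\bar m+2|q|+1.$$
This bounds $\bar m$ uniformly in $j$ and the pattern, and Markov's inequality gives A5. So Theorem 2 applies.

Under $P_\alpha$, write $X_{-j}=a^jq+\sum_{i=1}^ja^{j-i}\varepsilon_i$ with i.i.d. standard normal $\varepsilon_i$. Then
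$$D^\circ-q'=\frac Q{1-a^2},\qquad Q=\sum_{i\ge1}a^{i-1}\varepsilon_i,\qquad\xi_{-1}=\mathbf 1\{\varepsilon_1>u\}.$$
Lemmas 2 and 4, and (12) with $k=1$, give (20). The lower bound in (21) follows from Mills' ratio.

For the upper bound, let $k=\lceil z^3\rceil$. Let $\mathcal T=\sigma(X_{-j},j>k)$ and $\mathcal H=\mathcal T\vee\sigma(\xi_{-1},\dots,\xi_{-k})$, and put $\hat Q=\mathbb E_\alpha[Q\mid\mathcal H]$. By (12), it suffices to prove $\mathbb E_\alpha[\hat Q^2]\le(1+o(1))u\varphi(u)$.

The sum of the first $k$ terms of $Q$ depends on $\mathcal T$ only through $X_{-k-1}$, with which it has covariance $ka^k$. The remaining sum has variance $O(a^{2k})$. Therefore
$$\delta:=\mathbb E_\alpha\big[\mathbb E_\alpha[Q\mid\mathcal T]^2\big]=O(k^2a^{2k})=o(\varphi(u)).$$
The event $\{\xi_{-j}=1\}$ says that a standard normal variable, jointly normal with $Q$, exceeds $u_j=z\sqrt{(1-a^j)/(1+a^j)}$. These thresholds increase in $j$, and $u_2/u$ is a constant greater than one. For $B=\{M_k>0\}$, a union bound gives
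$$P_\alpha(B)=O(\varphi(u)/u),\qquad\mathbb E_\alpha[Q^2;B]\le\mathbb E_\alpha[Q^2;\varepsilon_1>u]+O(kz\varphi(u_2))=(1+o(1))u\varphi(u).$$

Let $\varpi=P_\alpha(B\mid\mathcal T)$. We bound the contributions of three events to $\mathbb E_\alpha[\hat Q^2]$.

- By Jensen's inequality, $B$ contributes at most $\mathbb E_\alpha[Q^2;B]$.
- The conditional variance of $Q$ given $\mathcal T$ is a constant, at most $\operatorname{Var}Q$. So $\{\varpi>1/z\}$ contributes at most $\delta+zP_\alpha(B)\operatorname{Var}Q=O(\varphi(u))$.
- On $B^c$ we have $\hat Q=(\mathbb E_\alpha[Q\mid\mathcal T]-\mathbb E_\alpha[Q\mathbf 1_B\mid\mathcal T])/(1-\varpi)$. For $z\ge2$, the conditional Cauchy-Schwarz inequality shows that $B^c\cap\{\varpi\le1/z\}$ contributes at most $4\delta+4z^{-1}\mathbb E_\alpha[Q^2;B]=O(\varphi(u))$.

Adding these bounds proves (21). □

## 5. Conclusion

For i.i.d. output, inconsistency of the IPA quantile sensitivity estimator can be removed by changing the construction. For stationary sequences satisfying A1 and A2, it persists at almost every level where the parameter changes the law of the exceedance process to first order. For Markov chains that also satisfy A3–A5, formula (1) gives the exact infimum of the local risk. In the queue and the OU process, this infimum is at most half of what a non-anticipating construction can achieve, and the ratio tends to zero in the upper tail.

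Sharpness is proved for the locally averaged risk. The nearly optimal constructions use the transition density and future values of the path, and we make no claim about their computational cost. Sharpness for non-Markov output and the extension to transient starts remain open.

## References

[1] Ambrosio, L., Gigli, N., Savaré, G. 2008. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, Basel.

[2] Backhoff, J., Beiglböck, M., Lin, Y., Zalashko, A. 2017. Causal transport in discrete time and applications. *SIAM J. Optim.* **27**(4), 2528-2562.

[3] Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

[4] Fu, M. C., Hong, L. J., Hu, J. Q. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55**(12), 2019-2027.

[5] Glasserman, P., Yao, D. D. 1992. Some guidelines and guarantees for common random numbers. *Management Sci.* **38**(6), 884-908.

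[6] Gray, R. M., Neuhoff, D. L., Shields, P. C. 1975. A generalization of Ornstein's $\bar d$ distance with applications to information theory. *Ann. Probab.* **3**(2), 315-328.

[7] Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**(1), 118-130.

[8] Jankowiak, M., Obermeyer, F. 2018. Pathwise derivatives beyond the reparameterization trick. In Proceedings of the 35th International Conference on Machine Learning. arXiv:1806.01851.

[9] Jiang, G., Fu, M. C. 2015. Technical note: On estimating quantile sensitivities via infinitesimal perturbation analysis. *Oper. Res.* **63**(2), 435-441.

[10] Jiang, G., Fu, M. C. 2016. Quantile sensitivity estimation for dependent sequences. *J. Appl. Probab.* **53**(3), 715-732.

[11] Kipnis, C., Landim, C. 1999. *Scaling Limits of Interacting Particle Systems.* Springer, Berlin.

[12] Liu, G., Hong, L. J. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56**(6), 511-525.

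[13] Ornstein, D. S. 1973. An application of ergodic theory to probability theory. *Ann. Probab.* **1**(1), 43-58.

[14] Peng, Y., Fu, M. C., Glynn, P. W., Hu, J. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. In Proceedings of the 2017 Winter Simulation Conference.

[15] Rüschendorf, L. 1985. The Wasserstein distance and approximation theorems. *Z. Wahrsch. Verw. Gebiete* **70**, 117-129.

[16] Rüschendorf, L., Sei, T. 2012. On optimal stationary couplings between stationary processes. *Electron. J. Probab.* **17**. arXiv:1108.4086.
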